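# Recycled Percentile Limits of Arbitrary Order in Nonlinear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurate the plain percentile interval of the recycled (randomly weighted) least squares estimator can be made through the choice of the weights alone. For every level and every $k$ there are positive exchangeable weights for which each tail has coverage error $O(n^{-k})$ in all regular one-parameter models. These weights do not depend on the data, the sample size, the model or the error law. No fixed i.i.d. weight law gets beyond order $n^{-1}$. With nuisance parameters we find the coverage through order $n^{-1}$. The same weights remove both error terms in all linear models, and curvature is the only obstruction in nonlinear ones. The expansion also shows when multinomial weights cover more often than Dirichlet weights.

## 1 Introduction

Consider the regression model
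$$y_i=f_i(\theta_0)+\epsilon_i,\qquad i=1,\dots,n,$$
with a fixed design, a parameter $\theta_0\in\Theta\subset\mathbb R^p$ and i.i.d. errors. Given nonnegative exchangeable weights $w_i$, independent of the data, the *recycled* estimator $\hat\theta_n^*$ of Boukai and Zhang (2018) is a measurable minimizer of
$$Q_n^*(\theta)=\sum_{i=1}^n w_i\,(y_i-f_i(\theta))^2 .$$
They study its consistency and asymptotic normality (see also Chatterjee and Bose (2005)). In their simulations the coverage of confidence intervals depends visibly on the weights, although the limit theory does not. We ask how far this dependence can be exploited when the confidence limits are simply quantiles of the recycled estimates.

A percentile limit ordinarily has coverage error of order $n^{-1/2}$, which studentization or the BC$_a$ correction reduces to $n^{-1}$ (Hall (1988)). Arbitrary orders are reached by analytic inversion (Hall (1983), Withers (1983)) or by nesting more and more layers of resampling (Beran (1987), Hall and Martin (1988)). He, Lam and Yan (2026) review these methods and lower the cost of nested studentization.

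Tuning the moments of the weights is also an established idea; see Hall and Mammen (1994) and Barbe and Bertail (1995). With studentization it gives second order accuracy (Das and Lahiri (2019), Owen (2025)). Guillou (1999) reaches third order with weights tied to the sample kurtosis. Hartigan's (1969) subsample intervals are exact, but require symmetric errors. To our knowledge, no fixed weighting scheme was known to give arbitrary order without symmetry.

We obtain such schemes by aiming at a single level and by using dependent weights. The key fact is that finite mixtures of i.i.d. weights can reproduce, to any order, a prescribed critical value for the self-normalized score.

Section 2 gives the assumptions and the quantities that govern coverage. Section 3 introduces the weights and states the results. Section 4 gives an explicit scheme and a comparison with the simulations of Boukai and Zhang. Section 5 contains the proofs.

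## 2 On the Percentile Limits

Fix $\mathbf c\ne0$ and $0<\alpha<1/2$. Put $\psi_0=\mathbf c^t\theta_0$ and $\psi^*=\mathbf c^t\hat\theta_n^*$, and let $P^*$ denote probability given the data. The lower percentile limit is the $\alpha$-quantile of $\psi^*$ under $P^*$. It exceeds $\psi_0$ with probability
$$\alpha_n=P(U_n<\alpha),\qquad U_n=P^*(\psi^*\le\psi_0).$$
Replacing $\mathbf c$ by $-\mathbf c$ gives the upper limit and its miss probability $\alpha_n'$. The two-sided interval has coverage $1-\alpha_n-\alpha_n'$.

Let $F$ be the $n\times p$ matrix with rows $\nabla f_i(\theta_0)^t$. We use a smooth version of the conditions of Jennrich (1969) and Wu (1981).

***Assumption R.***

1. *$\Theta$ is compact, $\theta_0$ is interior, and the $f_i$ have a common Lipschitz constant. For every $r>0$,*
$$\liminf_n\ \inf_{|\theta-\theta_0|\ge r}\ n^{-1}\sum(f_i(\theta)-f_i(\theta_0))^2>0.$$
2. *On a ball about $\theta_0$, the derivatives of $f_i$ of orders one to five are continuous and bounded uniformly in $i$. Also, $\liminf_n\lambda_{\min}(F^tF/n)>0$.*
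3. *The error law has mean zero, moments of all orders, and a nonzero absolutely continuous component.*

Rescaling $y_i$ and $f_i$ does not change $\hat\theta_n^*$, so we take $E\epsilon_i^2=1$ and write $\mu_r=E\epsilon_i^r$.

Choose a basis $t_0,\dots,t_{p-1}$ of $\mathbb R^p$ such that the vectors $Ft_j$ are orthonormal, $\mathbf c^tt_0>0$, and $\mathbf c^tt_j=0$ for $j\ge1$. With derivatives taken at $\theta_0$ and $1\le j,l\le p-1$, put
$$u_i=t_0^t\nabla f_i,\quad g_i=(t_j^t\nabla f_i)_j,\quad \tilde m_i=(t_0^t\nabla^2f_i\,t_j)_j,\quad B=\Big(\sum_iu_i\,t_j^t\nabla^2f_i\,t_l\Big)_{jl}.$$
Let $m_i$ be the residual of $\tilde m_i$ after least squares regression on $(u_i,g_i)$. Define
$$\gamma=\mu_3\sum u_i^3,\qquad A=\sum u_i^4,\qquad N=\sum u_i^2|g_i|^2,$$
$$b=-\tfrac12\operatorname{tr}B,\qquad \omega=\operatorname{tr}B^2+2\sum|m_i|^2,\qquad J=\mu_3\sum u_i(2m_i^tg_i-g_i^tBg_i).$$
Here $\gamma$ and $b$ are $O(n^{-1/2})$, and the other four are $O(n^{-1})$.

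The responses whose least squares estimate of $\mathbf c^t\theta$ equals $\psi_0$ form a hypersurface in $\mathbb R^n$. At the noiseless response, its second fundamental form has trace $2b$ and squared norm $\omega$ (see the remark after Lemma 3). Its scalar curvature there is therefore $4b^2-\omega$.

We call the problem *flat* if $\omega=0$, in which case $b=J=0$. All one-parameter models and all linear models are flat. So is the problem of estimating $\theta_2$ in a model $\theta_1g(x,\theta_2)$ with $\theta_1\ne0$, because $\partial_1^2f=0$ and $\partial_1\partial_2f=\partial_2f/\theta_1$. Both simulation models of Boukai and Zhang have this form.

We write $\tilde O(a_n)$ for a quantity that is $O(n^\delta a_n)$ for every $\delta>0$. The standard normal density is $\phi$ and its upper tail is $\bar\Phi$.

## 3 Higher Order Accuracy via Mixed Weighting

***Assumption M.*** *There are finitely many laws $\nu_j$ on $[0,\infty)$ and probabilities $\pi_j>0$, none depending on $n$. Each $\nu_j$ has mean one, positive variance and all moments. A weight vector is generated by choosing $j$ with probability $\pi_j$ and then drawing $w_1,\dots,w_n$ independently from $\nu_j$.*

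We call these *mixed weights*. The cumulants of a component are denoted by $v=\tau^2,\kappa_3,\kappa_4,\dots$, usually without the index $j$. Standard Dirichlet weights give the same estimator as i.i.d. exponential weights, so they are covered too.

**Theorem 1.** *For every $\alpha\in(0,1/2)$ and $k\ge3$ there are mixed weights, depending only on $\alpha$ and $k$ and taking finitely many positive values, such that under Assumption R:*

*(a) if $p=1$, then $\alpha_n$ and $\alpha_n'$ equal $\alpha+\tilde O(n^{-k/2})$;*

*(b) in every flat problem, for any $p$, they equal $\alpha+\tilde O(n^{-3/2})$.*

To describe general models, define $z>0$ by $\sum\pi_j\bar\Phi(z/\tau_j)=\alpha$. Let $\langle\cdot\rangle$ denote the average over components with probabilities proportional to $\pi_j\phi(z/\tau_j)/\tau_j$. For each component put
$$a=\frac{\kappa_3}{v},\qquad \beta=\frac{a(z^2-v)}{6v},\qquad d=(v-\langle v\rangle)b+(\beta-\langle\beta\rangle)\gamma .$$

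**Theorem 2.** *Under Assumptions R and M,*
$$\alpha_n=\bar\Phi(z)+\phi(z)(\Xi_1+z\Xi_2)+\tilde O(n^{-3/2}),$$
$$\alpha_n'=\bar\Phi(z)+\phi(z)(-\Xi_1+z\Xi_2)+\tilde O(n^{-3/2}),$$
*where*
$$\begin{aligned}
\Xi_1={}&(1+\langle v\rangle)b+\Big(\langle\beta\rangle-\frac{2z^2+1}6\Big)\gamma,\\
\Xi_2={}&\Big(\langle\beta\rangle-\frac{z^2-3}{12}\Big)\mu_4A+\Big(\frac{2z^2-3}{18}-\langle\beta\rangle\Big)\gamma^2+\frac12\Big(\Xi_1+\frac\gamma6\Big)^2\\
&+\Big\langle a-\frac{3v-1}2\Big\rangle N+\frac{\langle v-a-1\rangle}2J-\frac{1+\langle v\rangle}4\,\omega+R,\\
R={}&\Big\langle-\frac{\kappa_4(z^2-3v)}{24v^3}\mu_4A+\frac{a^2(2z^2-5v)}{36v^2}\gamma^2+\frac{d(2a\gamma-3d)}{6v}\Big\rangle .
\end{aligned}$$
*For multinomial weights the same holds with $v=\kappa_3=\kappa_4=1$ and with $(z^2+1)/(8n)$ added to $\Xi_2$.*

The next result shows that, among mixed weights, Theorem 1 needs the dependence, the fixed level and a restriction on curvature. The location model is $f_i(\theta)=\theta$.

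**Theorem 3.** *Let Assumptions R and M hold.*

*(a) At no level do i.i.d. weights give $\alpha_n=\alpha+o(n^{-1})$ in the location model for all error laws.*

*(b) No mixed weights give $\alpha_n=\alpha+o(n^{-1/2})$ in the location model, for all error laws, at two different levels in $(0,1/2)$.*

*(c) Let the errors be normal. All mixed weights satisfy $|\alpha_n-\alpha_n'|\ge2\phi(z)|b|-o(n^{-1})$. If the weights give $\alpha_n=\alpha+o(n^{-1})$ in every linear model, then in a nonlinear model both $\alpha_n$ and $\alpha_n'$ are $\alpha+o(n^{-1})$ if and only if $nb\to0$ and $n\omega\to0$.*

**Remark.** The weights of Theorem 1 have $z=\bar\Phi^{-1}(\alpha)$, so their limits agree to first order with the usual normal limits. Their components may have different variances, in which case the recycled distribution as a whole is not consistent. We do not know whether part (b) extends to all orders.

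That mean curvature biases bootstrap probabilities in the Gaussian shift model is due to Efron and Tibshirani (1998). Shimodaira (2014) gives the dependence on the resampling variance $v$ and removes the bias by extrapolating to $v=-1$. The factor $1+\langle v\rangle$ in Theorem 2 is the counterpart of his scaling law.

## 4 Implementation and Numerical Results

Each replicate requires one draw of $j$, one weight vector and one least squares fit. Our results concern the exact quantiles under $P^*$ and ignore Monte Carlo error.

### 4.1 An Explicit Scheme

Let $p=1$ and let all components have variance one. By Theorem 2, $\Xi_1$ and the coefficient of $\mu_4A$ vanish when
$$\langle\kappa_3\rangle=\frac{2z^2+1}{z^2-1},\qquad \langle\kappa_4\rangle+2=\frac{4(2z^2+1)}{z^2-3}.\tag{1}$$
Under the first of these conditions, the coefficient of $\gamma^2$ in $\Xi_2$ is
$$-\frac{5z^4+2z^2+11}{24(z^2-1)^2}+\frac{10z^2-z^4-15}{72}\big(\langle\kappa_3^2\rangle-\langle\kappa_3\rangle^2\big).\tag{2}$$
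For $\alpha=0.025$, all terms vanish if a fair coin chooses between the two laws below. Values are rounded, and the remaining mass is at zero.

| $\kappa_3$ | $\kappa_4$ | First atom (probability) | Second atom (probability) |
|---|---|---|---|
| 1.064 | 12.37 | 1.908 (0.5199) | 13.60 (0.000577) |
| 5.048 | 66.18 | 1.577 (0.6124) | 13.93 (0.002459) |

This scheme satisfies Assumption W of Boukai and Zhang, and each tail of its 95% interval has error $\tilde O(n^{-3/2})$. Its rare large atoms suggest that $n$ must be large for the gain to appear. We make no claim about small samples.

### 4.2 The Standard Weights

Suppose $\mu_3=0$. By Theorem 2, the two-sided coverage of the standard schemes is $1-2\alpha-2z\phi(z)\Xi_2+\tilde O(n^{-3/2})$, with
$$\Xi_2^{\rm Dir}=\frac23\mu_4A+N+\frac{4b^2-\omega}2,\qquad
\Xi_2^{\rm Mult}=\frac{z^2+5}{24}\mu_4A+\frac{z^2+1}{8n}+\frac{4b^2-\omega}2 .$$
Nonlinearity thus enters only through the scalar curvature. It cancels from the coverage advantage of the multinomial weights, which is
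$$2z\phi(z)\Big\{\frac{11-z^2}{24}\mu_4A+N-\frac{z^2+1}{8n}\Big\}.\tag{3}$$
We have $A\ge1/n$ and $N\ge0$, with equality in the location model. So at the 95% level, (3) is positive in every model if and only if $\mu_4>3(z^2+1)/(11-z^2)\approx2.03$. This includes normal errors.

Model I of Boukai and Zhang is $\theta_1xe^{-\theta_2x}$, with $\theta_2=0.04$, normal errors and a uniform design on $[0,10]$. Replacing design averages by integrals gives $(nA,nN)\approx(1.52,0.86)$ for $\theta_1$ and $(1.78,1.19)$ for $\theta_2$. The table compares (3) with the differences in their Tables 3 and 4. They do not specify how their intervals were formed, so the comparison is only indicative.

| $n$ | 10 | 30 | 50 | 80 | 150 |
|---|---|---|---|---|---|
| $\theta_1$, from (3) | .037 | .012 | .007 | .005 | .002 |
| $\theta_1$, reported | .060 | .019 | .007 | .004 | .003 |
| $\theta_2$, from (3) | .050 | .017 | .010 | .006 | .003 |
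| $\theta_2$, reported | .087 | .025 | .017 | .004 | .006 |

As a further check, take the location model with multinomial weights and $z=1.96$. Theorem 2 gives $-nz\Xi_2=-0.72(\mu_4-3)-0.37\mu_3^2-3.35$, the value for the percentile method in Hall (1988, Table 1).

## 5 Technical Details and Proofs

Statements about random quantities, including $\tilde O$ bounds, are understood to hold outside events whose probability decays faster than every power of $n$. By Markov's inequality, such events are negligible under $P^*$ as well. By Rosenthal's inequality, normalized sums of independent centred variables with bounded moments of all orders are $\tilde O(1)$.

All approximating distribution functions below have bounded derivatives. A remainder $\tilde O(a_n)$ in a statistic therefore adds only $\tilde O(a_n)$ to the error of the approximation. The letters $c$ and $C$ denote positive constants.

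The first lemma is of the type proved by Chibisov (1972) and Bhattacharya and Ghosh (1978). We include a proof because we need triangular arrays with possibly singular covariance.

**Lemma 1.** *Let $W=(W_0,W')=n^{-1/2}\sum\zeta_i$, where the $\zeta_i$ are independent centred vectors of fixed dimension. Suppose that for every $r$ and all large $n$:*

*(i) $n^{-1}\sum E|\zeta_i|^r\le C_r$ and $\operatorname{Var}W_0\ge c$;*

*(ii) $|Ee^{is^tW}|\le\exp(-c\min(|s|^2,n))$ for $s=(s_0,s')$ with $|s'|\le c|s_0|$ and $|s|\le n^r$.*

*Let $G$ be a polynomial of bounded degree with coefficients $\tilde O(n^{-1/2})$, and let $\mathcal K$ be the formal cumulant generating function of $W$. Expand*
$$e^{itG(\nabla)}e^{\mathcal K(s)}\big|_{s=(it,0)},\tag{4}$$
*giving order one to $G$ and order $r-2$ to $r$th cumulants, and keep the terms of total order less than $k$. If $\Psi$ has the result as its Fourier–Stieltjes transform, then*
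$$\sup_x|P(W_0+G(W)\le x)-\Psi(x)|=\tilde O(n^{-k/2}).$$
*The bound is uniform given the constants, and each exponent in the $\tilde O$ uses only finitely many $r$.*

*Proof.* By Esseen's smoothing inequality, it suffices to show that the two transforms differ by $\tilde O(n^{-k/2})$ for $|t|\le n^k$. Indeed their difference is also $O(|t|)$, so integrating against $dt/|t|$ costs only a logarithm. Fix a small $\delta>0$.

Let $|t|\le n^{2\delta}$. Replacing $e^{itG(W)}$ by its Taylor polynomial of degree $k-1$ costs $O(n^{-k/2+C\delta})$. Each $E[e^{itW_0}G(W)^j]$ is a combination of derivatives, at $(t,0)$, of the characteristic function $\varphi$ of $W$.

Since $\max_iE|\zeta_i|^2=O(n^{1/2})$, every factor of $\varphi$ is within $1/2$ of one for $|s|\le n^{1/5}$. On this ball the derivatives of $\log\varphi$ of order $r\ge2$ are $O(n^{1-r/2})$, by (i). Taylor expansion of $\log\varphi$ and its derivatives, followed by expansion of the exponential, gives the truncation of (4) with error $O(n^{-k/2+C\delta})$.

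Now let $n^{2\delta}\le|t|\le n^k$, where the transform of $\Psi$ is negligible. Put $\varrho(x)=\varrho_0(x/n^\delta)e^{itG(x)}$, where $\varrho_0$ is smooth, compactly supported and equal to one near zero. Up to a negligible error, the characteristic function of $W_0+G(W)$ is
$$E\,e^{itW_0}\varrho(W)=\int\hat\varrho(s)\,\varphi(s_0+t,s')\,ds .$$
For small $\delta$, the $l$th derivatives of $\varrho$ are $O((|t|n^{-2\delta})^l)$. Integration by parts gives
$$\int|\hat\varrho|\le n^C,\qquad \int_{|s|>c|t|/2}|\hat\varrho|=O(n^{C-2l\delta})$$
for every $l$, with $C$ independent of $l$. We may assume $c\le1$. Then on $|s|\le c|t|/2$, condition (ii) bounds $|\varphi(s_0+t,s')|$ by $\exp(-cn^{4\delta}/4)$. The integral is therefore negligible. Q.E.D.

We need one case explicitly. Suppose that $W'$ has covariance $\Sigma$ and is uncorrelated with $W_0$. Suppose also that
$$G=\text{const}+\ell^tW'+\tfrac12\Omega(W',W')+G_2(W'),$$
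where $\Omega$ is a symmetric bilinear form and $G_2$ has coefficients $\tilde O(n^{-1})$. Formal tilting by $e^{sW_0}$ gives $W'$, through order one, mean $\frac12s^2E[W_0^2W']$ and covariance $\Sigma+sE[W_0W'W'^t]$. Through order two, the logarithm of (4) is therefore $\sum_{r\le4}K_r(it)^r/r!$, where
$$\begin{aligned}
K_1&=EG,\\
K_2&=EW_0^2+E[W_0\Omega(W',W')]+\ell^t\Sigma\ell+\tfrac12\operatorname{tr}(\Omega\Sigma)^2,\\
K_3&=EW_0^3+3E[W_0^2\,\ell^tW'],\qquad K_4=\operatorname{cum}_4W_0 .
\end{aligned}\tag{5}$$
So the classical Edgeworth and Cornish–Fisher formulas apply with these cumulants, with error $\tilde O(n^{-3/2})$.

**Lemma 2.** *Let $\mathbf p_i$ be vectors of polynomials with bounded degrees and coefficients, whose first coordinate is $h_ix$, where $n^{-1}\sum h_i^2=1$. Conditions (i) and (ii) hold in the following cases.*

*(a) $\zeta_i=\mathbf p_i(\epsilon_i)-E\mathbf p_i(\epsilon_i)$. Here the $\mathbf p_i$ may also be random, independent of each other and of the errors, with $n^{-1}\sum Eh_i^2=1$.*

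*(b) Under $P^*$, $W=n^{-1/2}\sum(w_i-1)\mathbf p_i(\epsilon_i)$, with weights that are i.i.d. as in Assumption M or multinomial. In the multinomial case $W$ is regarded as a sum over the $n$ independent draws.*

*Proof.* Condition (i) is immediate. It gives $\operatorname{Var}(s^tW)\ge c|s|^2$ on a narrow cone about the first axis. The inequality
$$1-|Ee^{is^t\zeta}|^2\ge E(s^t\zeta)^2-C|s|^4E|\zeta|^4$$
then gives (ii) for $|s|\le c_1\sqrt n$, with $c_1$ small.

A sum of $L$ independent copies of $(\epsilon,\dots,\epsilon^L)$ has an absolutely continuous component, since the relevant Jacobian is a multiple of a Vandermonde determinant. Hence $|Ee^{iP(\epsilon)}|\le1-c\min(P'(0)^2,1)$ for all real polynomials $P$ of degree at most $L$.

For $s$ in a narrow cone with $|s|\ge c_1\sqrt n$, put $P_i=s^t\mathbf p_i/\sqrt n$. Then $|P_i'(0)|$ is bounded below whenever $|h_i|\ge1/2$. Such indices form a positive (expected) fraction of all indices. This proves (a).

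For i.i.d. weights with characteristic function $\varphi_w$, we have $E|\varphi_w(P_i(\epsilon_i))|^2=Ee^{i(w_1-w_2)P_i(\epsilon_i)}$. So both averages
$$n^{-1}\sum|\varphi_w(P_i(\epsilon_i))|^2\qquad\text{and}\qquad n^{-1}\sum e^{iP_i(\epsilon_i)}$$
have expectations of modulus at most $1-c$. They are Lipschitz in $s$ with constant $\tilde O(1)$. Hoeffding's inequality on a net of polynomial size bounds their moduli by $1-c/2$, simultaneously for all these $s$ with $|s|\le n^r$. The first bound gives (ii) for i.i.d. weights, and the second gives it for multinomial weights. Q.E.D.

Next we reduce the event $\psi^*\le\psi_0$ to a polynomial inequality. Put $\xi_i=u_i\epsilon_i$ and $S^*=\sum w_i\xi_i$.

**Lemma 3.** *Let the weights be mixed or multinomial. If $p=1$, then $\psi^*-\psi_0$ has the sign of $S^*$. In general it has the sign of*
$$S^*+\tfrac12\Omega(Z^*,Z^*)+\mathcal C(Z^*)+\tilde O(n^{-3/2}),\qquad Z^*=\sum(w_i\eta_i-E\eta_i),\tag{6}$$
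*where:*

- *each coordinate of $\sqrt n\,\eta_i$ is affine in $\epsilon_i$ with bounded coefficients, and $\sum E\xi_i\eta_i=0$;*
- *the first two blocks of $\eta_i$ are $g_i\epsilon_i$ and $\sqrt n(m_i\epsilon_i-u_ig_i)$;*
- *$\frac12\Omega(Z,Z)=n^{-1/2}Y^tV-\frac12V^tBV$, with $V,Y$ the first two blocks of $Z$;*
- *$\mathcal C$ is a homogeneous cubic with nonrandom coefficients $O(n^{-1})$.*

*Proof.* For bounded constants $x_i$, the sums $\sum(w_i-1)x_i$ and $\sum w_i\epsilon_ix_i$ are $\tilde O(\sqrt n)$. Also $\sum w_i(1+|\epsilon_i|)\le Cn$. A finite net and R.1 then show that $n^{-1}(Q_n^*(\theta)-Q_n^*(\theta_0))$ is uniformly close to $n^{-1}\sum(f_i(\theta)-f_i(\theta_0))^2$. Hence $\hat\theta_n^*$ lies in any prescribed ball about $\theta_0$.

On a small ball, $Q_n^*/n$ is uniformly strongly convex by R.2, and its gradient at $\theta_0$ is $\tilde O(n^{-1/2})$. Its minimizer $\tilde\theta$ on the section $\mathbf c^t\theta=\psi_0$ of the ball is thus within $\tilde O(n^{-1/2})$ of $\theta_0$. The gradient at $\tilde\theta$ is a multiple of $\mathbf c$. By strict convexity, $\psi^*-\psi_0$ has the sign of $T=-\frac12t_0^t\nabla Q_n^*(\tilde\theta)$. For $p=1$ we have $\tilde\theta=\theta_0$ and $T=S^*$.

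For general $p$, write $\theta=\theta_0+\sum x_jt_j$. When $x=\tilde O(1)$, Taylor's formula gives
$$-\tfrac12\nabla_xQ_n^*=(S^*,V^*)-x+n^{-1/2}(Z_1^*x+D_2[x,x])+n^{-1}(Z_2^*[x,x]+D_3[x,x,x])+\tilde O(n^{-3/2}).$$
The arrays $D_2,D_3$ are bounded and nonrandom. The entries of $Z_1^*,Z_2^*$ are centred weighted sums of the kind appearing in $Z^*$, and we include them as further coordinates. Subtracting bounded multiples of $\xi_i$ from these coordinates ensures $\sum E\xi_i\eta_i=0$. The first two blocks already have this property.

Set $x_0=0$, solve the last $p-1$ equations by substitution, and insert the solution in the first coordinate. Up to a homogeneous cubic with coefficients $O(n^{-1})$ and a remainder $\tilde O(n^{-3/2})$,
$$T=S^*+\sum w_i(\epsilon_i\tilde m_i-u_ig_i)^tV^*-\sum(g_i^tV^*)(\tilde m_i^tV^*)-\tfrac12V^{*t}BV^* .$$
Now $\tilde m_i=m_i+u_i\mathbf r+(\sum_l\tilde m_lg_l^t)g_i$, where $\mathbf r=\sum u_l\tilde m_l=O(n^{-1/2})$. So the right side equals
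$$S^*(1+\mathbf r^tV^*)+\tfrac12\Omega(Z^*,Z^*).$$
Division by $1+\mathbf r^tV^*$ removes that factor and otherwise changes only the cubic and the remainder. A further division by a factor $1+\tilde O(n^{-1})$ removes the cubic terms containing $S^*$. Q.E.D.

**Remark.** With unit weights and small $\epsilon$, the same calculation gives the hypersurface of Section 2, to second order, as
$$\sum u_i\epsilon_i+\Big(\sum m_i\epsilon_i\Big)^tV-\tfrac12V^tBV=0,\qquad V=\sum g_i\epsilon_i .$$
The Hessian of the left side has trace $2b$ and squared norm $\omega$.

We now construct a critical value that works for all designs. For $X_1,\dots,X_n$ put
$$\lambda_r=\sum X_i^r\Big/\Big(\sum X_i^2\Big)^{r/2},\qquad\lambda=(\lambda_3,\lambda_4,\dots).$$
Give $\lambda_r$ the *grade* $r-2$, and extend grades additively to monomials.

Call the array *admissible* if $X_i=h_i\epsilon_i$, where the errors satisfy R.3 and the $h_i$ are bounded, independent of each other and of the errors, with $n^{-1}\sum Eh_i^2=1$. Then $\lambda_r=\tilde O(n^{-(r-2)/2})$ for $r\ge3$. Since the $\lambda_r$ are scale free, we renormalize arrays when necessary. Until the end of the proof of Theorem 1, $z=\bar\Phi^{-1}(\alpha)$.

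**Lemma 4.** *For each $k\ge1$ there is a polynomial $q_k$ of grade less than $k$, depending only on $\alpha$ and $k$, such that*
$$P\big(\lambda_1>q_k(\lambda)+\tilde O(n^{-k/2})\big)=\alpha+\tilde O(n^{-k/2}),$$
*uniformly over admissible arrays with a given error law and a given bound on the $h_i$. For $k\ge2$, its terms of grade at most one are $z-(2z^2+1)\lambda_3/6$.*

*Proof.* We use successive inversion, as in Hall (1983) and Withers (1983). What must be shown is that the corrections involve neither the design nor $n$. Start from $q_1=z$, and suppose $q_k$ has been found.

Put $\bar\mu_r=n^{-1}\sum EX_i^r$. Expand $\lambda_1-q_k(\lambda)$ in the sums $n^{-1/2}\sum(X_i^r-EX_i^r)$. Lemmas 1 and 2(a) give, uniformly in $x$,
$$P(\lambda_1>q_k(\lambda)+x)=\bar\Phi(z+x)+\phi(z+x)\sum_{j=1}^kn^{-j/2}P_j(x,\mathbf K)+\tilde O(n^{-(k+1)/2}).\tag{7}$$
The $P_j$ are universal polynomials. The vector $\mathbf K$ lists finitely many means and joint cumulants of powers of $X_i$, averaged over $i$. For $k=1$, (7) also verifies the initial case. We apply (7) to three modifications of a fixed finite array.

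*Repetition.* Repeating the array with independent copies leaves $\mathbf K$ unchanged. Letting the number of copies grow, the induction hypothesis gives $P_j(0,\mathbf K)=0$ for $j<k$.

*Randomization.* Form an array of length $n'$ by choosing the law of each entry independently and uniformly among the $n$ given laws. Let $n'\to\infty$. Conditionally on the choices, the averaged cumulants tend to $\mathbf K$ almost surely, and (7) is uniform outside an event of exponentially small probability. Hence
$$n'^{\,k/2}\big(P(\lambda_1>q_k(\lambda))-\alpha\big)\to\phi(z)P_k(0,\mathbf K).$$
Unconditionally, the new array is admissible and i.i.d., with moments $\bar\mu_r$. Its cumulants are polynomials in these moments. Comparing the two limits gives $P_k(0,\mathbf K)=R_k(\bar\mu_3,\bar\mu_4,\dots)$ for a universal polynomial $R_k$.

*Padding.* Appending $n$ zeros leaves every $\lambda_r$ unchanged. It doubles the length and, after renormalization, multiplies $\bar\mu_r$ by $2^{(r-2)/2}$. Repeating both arrays gives
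$$R_k\big((2^{(r-2)/2}\bar\mu_r)_r\big)=2^{k/2}R_k\big((\bar\mu_r)_r\big).$$
Any finite list of the moments $\mu_3,\mu_4,\dots$ fills an open set as the error law ranges over small perturbations of the normal density. So this is a polynomial identity, and $R_k$ is homogeneous of grade $k$.

It follows that $R_k(\lambda)=n^{-k/2}R_k(\bar\mu)+\tilde O(n^{-(k+1)/2})$. Taking $x=n^{-k/2}R_k(\bar\mu)$ in (7) shows that $q_{k+1}=q_k+R_k$ has the required property.

Finally, to first order $\lambda_1$ has mean $-\bar\mu_3/(2\sqrt n)$ and third cumulant $-2\bar\mu_3/\sqrt n$. Hence $R_1=-(2z^2+1)\bar\mu_3/6$. Q.E.D.

Let $\mathcal V$ be the set of nondegenerate, finitely supported laws on $(0,\infty)$ with mean one. Order monomials in $\kappa_3,\dots,\kappa_L$ lexicographically, comparing the exponents of $\kappa_L$ first.

**Lemma 5.** *If a polynomial in $\kappa_3,\dots,\kappa_L$ has a negative leading coefficient, then for every $v>0$ it is negative at the cumulants of some $\nu\in\mathcal V$ with variance $v$.*

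*Proof.* Let $\mathcal M_r$ be the set of vectors of the first $r$ moments of finitely supported laws on $(0,\infty)$. It is convex with nonempty interior, and $(1,1+v)$ is interior to $\mathcal M_2$.

Let $x$ be interior to $\mathcal M_{r-1}$. Mass $t^{-r+1/2}$ at a large point $t$ contributes $o(1)$ to the lower moments, which the rest of the law can compensate. It contributes $t^{1/2}$ to the $r$th moment. So the fibre of $\mathcal M_r$ over $x$ is an interval unbounded above. By convexity, the interior points of this fibre are interior to $\mathcal M_r$ (Rockafellar (1970), Theorem 6.8).

Since $\kappa_r$ is the $r$th moment plus a function of lower moments, we may choose $\kappa_3,\kappa_4,\dots$ in turn, each as large as we please given the earlier ones. For such choices the polynomial has the sign of its leading coefficient. Q.E.D.

Fix $k\ge3$. For a multi-index $\mathbf l=(l_3,\dots,l_{k+1})$ put $\|\mathbf l\|=\sum rl_r$. For $\nu\in\mathcal V$ define
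$$\mathcal U_\nu(x,\lambda)=\sum_{\mathbf l}\Big\{\prod_r\frac1{l_r!}\Big(\frac{\kappa_r\lambda_r}{r!}\Big)^{l_r}\Big\}\frac{d^{\|\mathbf l\|}}{dx^{\|\mathbf l\|}}\bar\Phi(x/\tau),$$
where the sum is over monomials of grade less than $k$. Let $\Gamma(\nu)$ be the Taylor expansion at $\lambda=0$ of $\mathcal U_\nu(q_k(\lambda),\lambda)-\alpha$, with the terms of grade at least $k$ deleted. Also put
$$\Gamma_*(\nu)=\frac{\phi(z/\tau)}\tau\Big(a-\frac{3v-1}2\Big).$$

**Lemma 6.** *There are finitely many $\nu_j\in\mathcal V$ and probabilities $\pi_j$ with $\sum\pi_j\Gamma(\nu_j)=0$ and $\sum\pi_j\Gamma_*(\nu_j)=0$.*

*Proof.* The pairs $(\Gamma(\nu),\Gamma_*(\nu))$ lie in a finite-dimensional space. If their convex hull misses the origin, there is a nonzero linear functional $(\mathcal L,\ell_*)$ such that
$$\Lambda(\nu):=\mathcal L(\Gamma(\nu))+\ell_*\Gamma_*(\nu)\ge0\qquad\text{for all }\nu\in\mathcal V.$$
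For fixed $v$, $\Lambda$ is a polynomial in $\kappa_3,\dots,\kappa_{k+1}$.

Suppose that $\mathcal L(\lambda^{\mathbf l})\ne0$ for some monomial other than $1$ and $\lambda_3$, and take the lexicographically largest such $\mathbf l$. In $\Gamma(\nu)$, a monomial $\kappa^{\mathbf l'}$ occurs only together with multiples of $\lambda^{\mathbf l'}$. Moreover, $\Gamma_*$ is affine in $\kappa_3$. Hence $\Lambda$ contains no monomial larger than $\kappa^{\mathbf l}$, and the coefficient of $\kappa^{\mathbf l}$ is a nonzero constant times
$$\tau^{-\|\mathbf l\|}\,He_{\|\mathbf l\|-1}(z/\tau)\,\phi(z/\tau).$$
A Hermite polynomial $He_r$ with $r\ge2$ changes sign on $(0,\infty)$. So this coefficient is negative for some $v$, and Lemma 5 gives a contradiction.

Thus only $\ell_0=\mathcal L(1)$, $\ell_3=\mathcal L(\lambda_3)$ and $\ell_*$ can be nonzero. By the last assertion of Lemma 4,
$$\Lambda=\ell_0(\bar\Phi(z/\tau)-\alpha)+\frac{\phi(z/\tau)}\tau\Big\{\frac{\ell_3}6\Big(2z^2+1-a\Big(\frac{z^2}v-1\Big)\Big)+\ell_*\Big(a-\frac{3v-1}2\Big)\Big\}.$$
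Letting $a\to\infty$ gives $6\ell_*\ge\ell_3(z^2/v-1)$ for all $v>0$. Hence $\ell_3\le0\le\ell_*$.

For $0<t<1$, the mean-one law on $\{1-t,\,1+1/t\}$ has $v=1$ and $a=1/t-t$. Letting $t\uparrow1$ gives $\ell_3(2z^2+1)\ge6\ell_*$, so $\ell_3=\ell_*=0$. Finally, $\bar\Phi(z/\tau)-\alpha$ changes sign at $\tau=1$, so $\ell_0=0$. This contradicts the choice of a nonzero functional. Q.E.D.

*Proof of Theorem 1(a).* Use the weights of Lemma 6 and put $X_i=\sqrt n\,u_i\epsilon_i$. By Lemma 3, up to a negligible error, $U_n$ is the $P^*$-probability that
$$\sum(w_i-1)X_i\Big/\Big(\sum X_i^2\Big)^{1/2}\le-\lambda_1 .$$
Within a component, the left side has variance $v$ and higher cumulants $\kappa_r\lambda_r$. Lemmas 1 and 2(b), with $G=0$, give
$$U_n=\mathcal U(\lambda_1,\lambda)+\tilde O(n^{-k/2}),\qquad\mathcal U=\sum\pi_j\mathcal U_{\nu_j}.$$
By Lemma 6, $\mathcal U(q_k(\lambda),\lambda)=\alpha+\tilde O(n^{-k/2})$.

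The function $\mathcal U(\cdot,\lambda)$ is within $\tilde O(n^{-1/2})$, in $C^1(\mathbb R)$, of $\sum\pi_j\bar\Phi(\cdot/\tau_j)$. The latter has a negative derivative and equals $\alpha$ at $z$. So $U_n<\alpha$ is equivalent to $\lambda_1>q_k(\lambda)+\tilde O(n^{-k/2})$, and Lemma 4 applies. The array $(-X_i)$ gives the result for $\alpha_n'$. Q.E.D.

*Proof of Theorem 2.* Put $\eta_i^\circ=\eta_i-E\eta_i$ and
$$S=\sum\xi_i,\qquad Z=\sum\eta_i^\circ,\qquad\Sigma=\operatorname{Var}Z,\qquad M=\sum E\eta_i\eta_i^t .$$
On the two blocks on which $\Omega$ acts,
$$\Sigma=\operatorname{diag}\Big(I,\ n\sum m_im_i^t\Big),\qquad M=\Sigma+\operatorname{diag}\Big(0,\ n\sum u_i^2g_ig_i^t\Big).$$
Direct multiplication gives $\operatorname{tr}\Omega\Sigma=\operatorname{tr}\Omega M=2b$ and
$$\begin{gathered}
\operatorname{tr}(\Omega\Sigma)^2=\omega,\qquad \operatorname{tr}\Omega M\Omega\Sigma=\omega+N,\qquad \operatorname{tr}(\Omega M)^2=\omega+2N,\\
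\sum E\xi_i\Omega(\eta_i^\circ,\eta_i^\circ)=J,\quad \sum E\xi_i\Omega(\eta_i^\circ,\eta_i)=J-N,\quad \sum E\xi_i\Omega(\eta_i,\eta_i)=J-2N.
\end{gathered}\tag{8}$$
We also use
$$D=\sum\xi_i^2-1,\qquad\hat\gamma=\sum\xi_i^3,\qquad\hat b=\tfrac12\sum\Omega(\eta_i,\eta_i),\qquad\rho=\sum\xi_i\eta_i\Big/\sum\xi_i^2 .$$
Here $D$ and $\rho$ are $\tilde O(n^{-1/2})$, while $\hat\gamma-\gamma$ and $\hat b-b$ are $\tilde O(n^{-1})$.

Below, $\simeq$ means equality up to $\tilde O(n^{-3/2})$. The word "odd" stands for an odd polynomial in $Z$ with nonrandom coefficients $O(n^{-1})$. The expectation of such a term is $O(n^{-3/2})$.

*Step 1: one component.* Write $S^*=S+\Delta_0$ and $Z^*=Z+\rho\Delta_0+\Delta$. Then $\Delta$ and $\Delta_0$ are uncorrelated under $P^*$. In (6), substitute $\rho\Delta_0=\rho S^*-\rho S$. The part $\rho S^*$ contributes $S^*\,\tilde O(n^{-1})$, which we remove by dividing by a positive factor. So $\psi^*-\psi_0$ has the sign of $T^*+\tilde O(n^{-3/2})$, where
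$$T^*=S+\Delta_0+\tfrac12\Omega(Z-\rho S+\Delta,\,Z-\rho S+\Delta)+\mathcal C(Z+\Delta).$$
The change of coordinates by $\rho$ only narrows the cone in (ii) slightly, so Lemmas 1 and 2(b) apply. By (5) and (8), the cumulants in the expansion $\Psi_j$ of $T^*$ under component $j$ are
$$\begin{aligned}
K_1&\simeq S+\tfrac12\Omega(Z,Z)-S\,\Omega(Z,\rho)+v\hat b+\text{odd},\\
K_2&\simeq v\{1+D+a(J-2N)+\tfrac v2(\omega+2N)+Z^t\Omega M\Omega Z\},\\
K_3&\simeq\kappa_3\hat\gamma+\text{odd},\qquad K_4\simeq\kappa_4\mu_4A .
\end{aligned}$$
Let $H_j$ solve $\Psi_j(H_j)=\bar\Phi(z/\tau_j)$. The Cornish–Fisher formula gives
$$\begin{aligned}
H_j\simeq{}&K_1-z\Big\{1+\frac D2-\frac{D^2}8+\frac a2(J-2N)+\frac v4(\omega+2N)+\frac12Z^t\Omega M\Omega Z\Big\}\\
&+\beta(\hat\gamma-\gamma D)-z\frac{\kappa_4(z^2-3v)}{24v^3}\mu_4A+z\frac{a^2(2z^2-5v)}{36v^2}\gamma^2+\text{odd}.
\end{aligned}\tag{9}$$

*Step 2: the mixture.* Let $H$ solve $\sum\pi_j\Psi_j(H)=\alpha$. Since $U_n\simeq\sum\pi_j\Psi_j(0)$, the event $U_n<\alpha$ is equivalent to $H+\tilde O(n^{-3/2})>0$. We have
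$$\Psi_j'(H_j)=\frac{\phi(z/\tau)}\tau\Big(1-\frac D2+\frac{za\gamma}{3v}\Big)+\tilde O(n^{-1}),\qquad
\Psi_j''(H_j)=\frac{\phi(z/\tau)}\tau\,\frac zv+\tilde O(n^{-1/2}).$$
By (9), $H_j-\langle H_j\rangle=d+\tilde O(n^{-1})$. Expanding $\sum\pi_j(\Psi_j(H)-\Psi_j(H_j))=0$ to second order yields
$$H\simeq\langle H_j\rangle+z\Big\langle\frac{d(2a\gamma-3d)}{6v}\Big\rangle.\tag{10}$$

*Step 3: the sampling distribution of $H$.* In (9) we may replace $\rho$ by $\sum\xi_i\eta_i$. The right side of (10) is then a polynomial in sums covered by Lemma 2(a).

Regress each of these sums on $S$. The slopes of $D$, $\hat\gamma$ and $\hat b$ are $\gamma$, $\mu_4A$ and $(J-2N)/2$. The residual $D'=D-\gamma S$ satisfies
$$\operatorname{Var}D'=E[S^2D']=\chi,\qquad\chi:=(\mu_4-1)A-\gamma^2 .$$
With $Z$ and the residuals held fixed, $H$ equals its value at $S=z$ plus $(S-z)(1-z\gamma/2+\tilde O(n^{-1}))$. After division by the last factor, the miss event becomes
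$$S+G_1+G_2+\tilde O(n^{-3/2})>z,$$
where $G_1$ and $G_2$ involve only sums uncorrelated with $S$. The first of them is
$$G_1=\tfrac12\Omega(Z,Z)-\tfrac z2D'+\langle v\rangle b+\big(\langle\beta\rangle-\tfrac{z^2}2\big)\gamma,\qquad \bar G:=EG_1=\Xi_1-\frac{z^2-1}6\gamma .$$
The second, $G_2$, consists of $z\gamma G_1/2$ and the terms of order $n^{-1}$ in (9) and (10), evaluated at $S=z$. By (8),
$$\begin{aligned}
\frac{EG_2}z\simeq{}&\frac{\gamma\bar G}2-(J-N)+\frac{\langle v-a\rangle}2(J-2N)+\frac{\gamma^2z^2+\chi}8\\
&-\frac{\langle v\rangle}4(\omega+2N)-\frac{\omega+N}2+\langle\beta\rangle(\mu_4A-\gamma^2)+R .
\end{aligned}$$
By (5) and (8), the four cumulants of $S+G_1+G_2$ are
$$\bar G+EG_2,\qquad1+J+\frac\omega2+\frac{z^2\chi}4,\qquad\gamma-\frac{3z\chi}2,\qquad(\mu_4-3)A .$$
In the Edgeworth formula for the upper tail at $z$, the first order term is $\phi(z)\{\bar G+\gamma(z^2-1)/6\}=\phi(z)\Xi_1$. The second order term is $z\phi(z)$ times
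$$\begin{aligned}
&\frac{EG_2}z+\frac12\Big(J+\frac\omega2+\frac{z^2\chi}4+\bar G^2\Big)-\frac{\chi(z^2-1)}4\\
&\quad+\Big(\frac{(\mu_4-3)A}{24}+\frac{\bar G\gamma}6\Big)(z^2-3)+\frac{\gamma^2(z^4-10z^2+15)}{72}.
\end{aligned}$$
The total coefficient of $\chi$ is $-(z^2-3)/8$. The terms in $\bar G$, together with $\gamma^2z^4/72$, add up to $\frac12(\Xi_1+\gamma/6)^2$. Collecting the remaining terms gives $\Xi_2$.

Replacing $\mathbf c$ by $-\mathbf c$ changes the signs of $b$ and $\gamma$ and preserves $A,N,J,\omega$. This gives the formula for $\alpha_n'$.

*Step 4: multinomial weights.* Now $\sum(w_i-1)(\xi_i,\eta_i)$ is a sum of $n$ independent draws from the centred sample. Take $\rho$ to be the corresponding regression coefficient, which is still $\tilde O(n^{-1/2})$.

The sample means of $\xi_i$ and of the first two blocks of $\eta_i$ are $\tilde O(n^{-1})$. So centring changes the terms containing $\Omega$ by $\tilde O(n^{-3/2})$, and the contribution of $\mathcal C$ remains odd.

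The second, third and fourth cumulants of $\Delta_0$ are those for $v=\kappa_3=\kappa_4=1$, decreased by $S^2/n$, $3S/n$ and $3/n$, up to $\tilde O(n^{-3/2})$. At $S=z$ this adds to (9)
$$\frac{z^3}{2n}-\frac{z(z^2-1)}{2n}+\frac{z(z^2-3)}{8n}=\frac{z(z^2+1)}{8n}.$$
Step 3 is otherwise unchanged. Q.E.D.

*Proof of Theorem 1(b).* The constant term in Lemma 6 shows that the $z$ of Theorem 2 is $\bar\Phi^{-1}(\alpha)$. In a flat problem,
$$\Xi_1=C_1\gamma,\qquad\Xi_2=C_2\mu_4A+C_3\gamma^2+C_4N,$$
with real coefficients that depend only on the weights and $\alpha$. In the location model, $\gamma=\mu_3/\sqrt n$, $A=1/n$ and $N=0$. Since $(\mu_3,\mu_4)$ ranges over an open set, part (a) forces $C_1=C_2=C_3=0$. The condition on $\Gamma_*$ in Lemma 6 says that $C_4=0$. Q.E.D.

*Proof of Theorem 3.* (a) For a single component, $\alpha_n\to\alpha$ forces $v=1$. Next, $C_1=0$ forces $z\ne1$ and the first condition in (1). Then $C_3$ is the first term of (2), which is strictly negative.

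(b) Let $z_1\ne z_2$ be the normal points of the two levels. First order accuracy requires $\sum\pi_j\bar\Phi(z_l/\tau_j)=\bar\Phi(z_l)$ for $l=1,2$. The curve $t\mapsto(\bar\Phi(z_1t),\bar\Phi(z_2t))$, $t>0$, has the strictly monotone slope $z_2\phi(z_2t)/(z_1\phi(z_1t))$. By the equality case of Jensen's inequality, every $\tau_j$ equals one. The first condition in (1) must then hold at both $z_1$ and $z_2$. This is impossible, since its right side is one-to-one in $z^2$.

(c) For normal errors, $\gamma=J=0$. Thus
$$\alpha_n-\alpha_n'=2\phi(z)(1+\langle v\rangle)b+o(n^{-1}),$$
which is the first assertion. Accuracy in the location model forces $\bar\Phi(z)=\alpha$ and $C_2=0$. Accuracy for the difference of two means in a balanced design, where $N=1/n$, forces $C_4=0$. In a general model, therefore,
$$\Xi_1=(1+\langle v\rangle)b,\qquad\Xi_2=-\tfrac14(1+\langle v\rangle)\omega+O(b^2).$$
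Both are $o(n^{-1})$ exactly when $nb\to0$ and $n\omega\to0$. Q.E.D.
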